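# Trading Local Privacy for Ads: Exact Exchange Rates and Approximation Thresholds for Hybrid Ad Delivery

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the ad delivery framework of Götz and Nath, a client discloses something about her context, receives $k$ ads, and displays the best one. We ask how many extra ads make up for disclosing less. We measure disclosure by pure $\epsilon$-local differential privacy and allow the client's randomizer to be tailored in advance to known ad statistics. We show that parameters $(\epsilon',k')$ allow as much revenue as $(\epsilon,k)$ on every instance if and only if $k'\ge k$ and $e^{\epsilon'}k'\ge e^{\epsilon}k$. In all other cases we determine the exact worst-case loss. We then ask how well the optimal revenue can be approached in polynomial time. For fixed $\epsilon$, with $k$ part of the input and assuming $P\ne NP$, the approximation threshold is exactly**

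$$\min\left\{\frac{(e-1)e^{\epsilon}}{(e-1)e^{\epsilon}+1},\ \frac{e}{e+1}\right\}.$$

**It rises from $1-1/e$ at $\epsilon=0$ to $e/(e+1)$ at $\epsilon\approx0.459$ and is constant from there on.**

## I. Introduction

An ad server that does not know a user's context has two ways to get a relevant ad onto her screen. It can ask her for information, or it can send several ads and let her phone choose. Götz and Nath [8] combine the two. The client reports a generalized context, the server answers with $k$ ads, and the client displays the one that is most valuable in her true context. They show that a greedy algorithm solves the server's problem within the optimal factor $1-1/e$. In their experiments, a longer list compensates for a coarser report.

This observation suggests that privacy has a price that can be quoted in ads. *Is there an exchange rate that holds for all populations, payments and click-through rates?*

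The question needs a numerical measure of disclosure, and we use local differential privacy [11]. Götz and Nath reserve differential privacy for gathering statistics, since it appears ill-suited to personalization for a single user. We find that their delivery problem has exact answers under this measure.

**Exchanging Privacy for Communication.** Let $\mathrm{OPT}(\epsilon,k)$ be the largest expected revenue of an $\epsilon$-private scheme that sends at most $k$ ads. We prove that

$$\inf_{\text{instances}}\frac{\mathrm{OPT}(\epsilon',k')}{\mathrm{OPT}(\epsilon,k)}=\frac{e^{\epsilon'}k'}{\max\{\,e^{\epsilon}k,\ \ e^{\epsilon'}k'+e^{\epsilon}(k-k')_+\}},\tag{1}$$

where $t_+=\max\{t,0\}$. For example, if $\epsilon\ge\ln 2$, then doubling the list lets us lower $\epsilon$ by $\ln2$ at no loss. The guarantee holds for each context separately. At the extreme, one fixed list of $\lceil e^{\epsilon}k\rceil$ ads earns at least as much as any $\epsilon$-private scheme with $k$ ads.

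**Computing a Private Scheme.** For $\epsilon>0$, the client's randomizer and the server's lists must be designed together. Even so, the problem is easier to approximate than the choice of a single list, because a client can use her report to avoid lists that miss her. This benefit stops growing at $\epsilon=\ln\frac{e}{e-1}$. Beyond that point, repairing more misses for well-served users takes too much from users with rare interests.

Our contributions are the following.

- We prove (1) for all $\epsilon,\epsilon'\ge0$ and all positive integers $k,k'$ (Section IV).
- For fixed $\epsilon$, we give a deterministic polynomial-time algorithm that comes arbitrarily close to the threshold in the abstract. The length of the client's message does not depend on $k$ or on the number of contexts or ads. We show that exceeding the threshold by a constant is NP-hard (Section V).
- More generally, we determine the threshold when the algorithm uses any fixed privacy level and any fixed multiple of the benchmark's list length (Section V).

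## II. Related Work

**Hybrid Personalization.** The architecture and the objective come from Götz and Nath [8]. Their selection problem is our case $\epsilon=0$. It is a facility location problem [3], and its threshold $1-1/e$ rests on Feige's hardness theorem [5].

The closest model to ours is the multi-selection model of Goel et al. [7]. They already combine a locally private report with $k$ returned results, and they ask for the trade-off between $k$ and quality. They find the optimal mechanism for users on the real line, with geographic privacy and a loss that depends on distance. Sarmasarkar et al. [15] study a recommendation system empirically, with Laplace noise at the client and greedy selection at the server. We use standard local privacy, allow arbitrary nonnegative values on a finite domain, and compete with the best randomizer.

The product $e^{\epsilon}k$ also appears in differentially private information retrieval [13]. There each client wants one record of her own, which is a single family of our instances.

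**Optimal Local Randomizers.** Kairouz et al. [10] show that mechanisms with two probability levels are optimal for a broad class of utilities. Nam et al. [12] develop this approach for general decision problems. Ravi [14] computes the optimum for a decision problem by a linear program whose size is polynomial in the number of actions. For mutual information he obtains the tight factor $2/\pi$ in the limit $\epsilon\to0$.

Our actions are lists of ads, so that linear program takes polynomial time only for constant $k$. We know of no earlier tight approximation bound for this problem at any $\epsilon>0$.

**Techniques We Borrow.** Lemma 3.3 combines the two-level mechanisms of [10] with the common part of a randomizer's output distributions, which Balle et al. [2] call the blanket. Replacing a randomizer by a choice among sampled candidates is known from work on compression [6], [16], and favoring the top few candidates appears in [9]. Such simulations incur an error that decreases with the number of candidates. Our exchange has no error, and its rate is exact.

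We also use subset selection [17], the standard relaxation of maximum coverage (see [1]), and an extension of Feige's theorem stated by Ezra et al. [4]. The new ingredients are the inequality of Lemma 4.1 and the instances of Lemma 4.3, which show that it is tight.

## III. The Framework

### A. Instances and Schemes

An *instance* consists of a finite set $C$ of contexts with probabilities $\Pr[c]$, a finite set $\mathcal A$ of ads, and values

$$v(c,a)=p_a\cdot\mathsf{CTR}(a|c)\ge0.$$

Here $p_a$ is the payment per click and $\mathsf{CTR}$ is the click-through rate. If the user has already disclosed a generalized context, then $C$ is the set of contexts consistent with it.

A *$k$-list* is a set $A$ of at most $k$ ads. Its value is $v(c,A)=\max_{a\in A}v(c,a)$, with $v(c,\emptyset)=0$.

*Definition 3.1:* An *$(\epsilon,k)$-scheme* $M$ assigns to each context $c$ a distribution $M_c$ on $k$-lists such that $M_c(A)\le e^{\epsilon}M_{c'}(A)$ for all $c,c',A$.

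The three design goals of [8] take the following form.

► **Privacy:** Consider any protocol, possibly interactive, in which the server's view is $\epsilon$-differentially private in $c$ and determines the at most $k$ ads delivered. By post-processing, it induces an $(\epsilon,k)$-scheme. Conversely, a client can run a scheme by sampling from $M_c$ and requesting the result. Her final choice of ad stays on the phone.

► **Efficiency:** As in [8], we count the ads sent for one request. The statistics are treated as public, and the client's reporting rule may depend on them. We do not charge for installing this rule in advance.

► **Revenue:** We set $\mathsf{Rev}(M)=\sum_c\Pr[c]\,\mathrm E_{A\sim M_c}[v(c,A)]$. Its maximum over all $(\epsilon,k)$-schemes is $\mathrm{OPT}(\epsilon,k)$.

A *level set* of $c$ is a set $\{a:v(c,a)\ge\tau\}$ with $\tau>0$. For a distribution $q$ on lists and a set $S$ of ads, write

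$$q\langle S\rangle=\Pr_{A\sim q}[A\cap S\ne\emptyset].$$

Let $\tau_1<\tau_2<\cdots$ be the distinct positive values of $v(c,\cdot)$, and put $\tau_0=0$. We call each pair $d=(c,i)$ with $i\ge1$ a *demand*. It has level set $S_d=\{a:v(c,a)\ge\tau_i\}$ and weight $\omega_d=\Pr[c](\tau_i-\tau_{i-1})$. There are at most $|C||\mathcal A|$ demands, and

$$\mathsf{Rev}(M)=\sum_{d=(c,i)}\omega_d\,M_c\langle S_d\rangle.\tag{2}$$

### B. A Normal Form

Throughout, $\lambda=e^{\epsilon}$ and $\lambda'=e^{\epsilon'}$. For $x\in[0,1]$ and $\theta\in(0,1]$, define

$$\phi_\lambda(x)=\frac{\lambda x}{1+(\lambda-1)x},\qquad g_{\lambda,\theta}(x)=\frac{x+(\lambda-1)\min\{x,\theta\}}{1+(\lambda-1)\theta}.$$

*Fact 3.2:* The function $g_{\lambda,\theta}$ is increasing and concave. It is affine on $[0,\theta]$ and on $[\theta,1]$, with values $0,\phi_\lambda(\theta),1$ at $0,\theta,1$. For $s=1/(1+(\lambda-1)\theta)$,

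$$g_{\lambda,\theta}(x)=\min\{\lambda sx,\ 1-s(1-x)\}.\tag{3}$$

Conversely, for every $s\in[1/\lambda,1]$, the right side of (3) equals $g_{\lambda,\theta}$ for some $\theta\in(0,1]$.

For the converse, solve for $\theta$ when $s<1$. When $s=1$, the right side is $x=g_{\lambda,1}(x)$.

The next lemma says that it suffices to choose one base distribution on lists and let each client favor her best $\theta$-fraction of it.

*Lemma 3.3:*

(a) For every $(\epsilon,k)$-scheme $M$ there are a distribution $q$ on $k$-lists and a $\theta\in(0,1]$ such that $M_c\langle S\rangle\le g_{\lambda,\theta}(q\langle S\rangle)$ for all $c$ and $S$.

(b) For every distribution $q$ on $k$-lists and every $\theta\in(0,1]$ there is an $(\epsilon,k)$-scheme with $M_c\langle S\rangle=g_{\lambda,\theta}(q\langle S\rangle)$ whenever $S$ is a level set of $c$.

*Proof:* (a) Let $\mu(A)=\min_cM_c(A)$ and $s=\sum_A\mu(A)$. Privacy gives $\mu\le M_c\le\lambda\mu$, so $s\in[1/\lambda,1]$. Put $q=\mu/s$. Every event $E$ satisfies $M_c(E)\le\lambda s\,q(E)$. Applying $M_c\ge\mu$ to the complement gives $M_c(E)\le1-s(1-q(E))$. Now use Fact 3.2.

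(b) For each $c$, order the lists by decreasing $v(c,\cdot)$. Let $q_c\le q$ consist of the first $\theta$ units of mass in this order, splitting the mass of one list if necessary. Set

$$M_c=s\,(q+(\lambda-1)q_c),\qquad s=\frac1{1+(\lambda-1)\theta}.$$

Each $M_c$ is a distribution between $sq$ and $\lambda sq$, so $M$ is a scheme. The lists that meet a level set $S$ of $c$ form an initial segment of the order. Their $q_c$-mass is therefore $\min\{q\langle S\rangle,\theta\}$. ∎

## IV. Trade-Offs

We compare a benchmark with parameters $(\epsilon,k)$ to a scheme with privacy level $\epsilon'$ whose lists are $r$ times as long. For $r>0$ and $b\in(0,1]$, put

$$\kappa=\frac{\lambda'r}{\lambda},\qquad \rho(\lambda,\lambda',r,b)=\min\left\{\kappa,\ \frac{\kappa}{\kappa+1-b},\ \phi_{\lambda'}(b)\right\}.\tag{4}$$

This continuous function answers both of our questions. The parameter $b$ is the probability with which a new base list is guaranteed to meet a set that the benchmark's lists always meet. It will be $\min\{r,1\}$ with unlimited computation and $1-e^{-r}$ in polynomial time.

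### A. Converting a Scheme

For $0<b\le\min\{r,1\}$, let

$$h_{r,b}(z)=\frac{rz}{1+(r/b-1)z},\qquad z\in[0,1].$$

This function is increasing and concave, with $h_{r,b}(0)=0$ and $h_{r,b}(1)=b$. We will construct base distributions that turn a hit probability $z$ into at least $h_{r,b}(z)$. The difficulty is that a single new fraction $\theta'$ must then serve all values of $z$.

*Lemma 4.1:* Let $0<b\le\min\{r,1\}$, $h=h_{r,b}$ and $\rho=\rho(\lambda,\lambda',r,b)$. For every $\theta\in(0,1]$ there is a $\theta'\in(0,1]$ such that

$$g_{\lambda',\theta'}(h(z))\ge\rho\,g_{\lambda,\theta}(z)\qquad\text{for all }z\in[0,1].$$

*Proof:* The left side is concave in $z$. The right side is affine on $[0,\theta]$ and on $[\theta,1]$, and both sides vanish at $0$. It is therefore enough to check $z=\theta$ and $z=1$.

We look for $\theta'\in[h(\theta),b]$ and write $s'=1/(1+(\lambda'-1)\theta')$. The two conditions become

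$$\text{(I)}\quad s'P\ge\rho,\qquad\qquad\text{(II)}\quad1-s'(1-b)\ge\rho,$$

where

$$P=\frac{\lambda'h(\theta)}{\phi_\lambda(\theta)}=\kappa\,\frac{1+(\lambda-1)\theta}{1+(r/b-1)\theta}.$$

At $\theta'=b$, the left side of (II) is $\phi_{\lambda'}(b)\ge\rho$. Let $\theta'$ be the smallest point of $[h(\theta),b]$ at which (II) holds. To verify (I), we use that a ratio of two positive affine functions on $[0,1]$ lies between its values at the endpoints.

**Case 1: $\theta'=h(\theta)$.** Then

$$s'P=\kappa\,\frac{1+(\lambda-1)\theta}{1+(r/b-1)\theta+(\lambda'-1)r\theta}.$$

This expression equals $\kappa$ at $\theta=0$ and $\phi_{\lambda'}(b)$ at $\theta=1$. Both are at least $\rho$.

**Case 2: $\theta'>h(\theta)$.** Then $b<1$, since otherwise (II) would hold everywhere. By continuity, (II) is an equality. Hence

$$s'(1-b)=1-\rho\ge\frac{1-b}{\kappa+1-b},$$

which gives $s'\kappa\ge\kappa/(\kappa+1-b)\ge\rho$. Also, $\theta'\le b$ gives $s'\lambda'b\ge\phi_{\lambda'}(b)\ge\rho$. The expression for $P$ equals $\kappa$ at $\theta=0$ and $\lambda'b$ at $\theta=1$. Thus $P\ge\min\{\kappa,\lambda'b\}$, and (I) follows. ∎

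*Lemma 4.2:* Let $r=k'/k$ and $b=\min\{r,1\}$. For every distribution $q$ on $k$-lists there is a distribution $q'$ on $k'$-lists with $q'\langle S\rangle\ge h_{r,b}(q\langle S\rangle)$ for all $S$.

*Proof:* Write $r=\ell+f$ with $\ell$ an integer and $0\le f<1$. Then $fk$ is an integer. Draw $\ell+1$ independent lists from $q$ and keep the first $\ell$ in full. Pad the last one with blanks to length $k$ and keep $fk$ of its positions, chosen uniformly. Let $q'$ be the distribution of the union.

Put $z=q\langle S\rangle$. The union misses $S$ with probability at most $(1-z)^\ell(1-fz)$. If $r<1$, it therefore meets $S$ with probability at least $rz=h_{r,r}(z)$. If $r\ge1$, then

$$(1-z)^\ell(1-fz)\le(1-z)e^{-(r-1)z}\le\frac{1-z}{1+(r-1)z}=1-h_{r,1}(z).\qquad∎$$

### B. Worst-Case Instances

Our extremal instances contain two populations. *Mainstream* users can all be served by one list, and when lists are imperfect they benefit from a large $\theta'$. *Niche* users are served rarely and benefit from a small $\theta'$.

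We describe the instances by unnormalized weights on the contexts. Normalizing them divides all revenues by the same number.

*Lemma 4.3:* Fix $\lambda,\lambda'\ge1$, $r>0$ and $b\in(0,1]$. From a family $\mathcal F$ of subsets of a universe $U$ and integers $N\ge k$, one can build an instance with $|U|+N$ contexts, $N|\mathcal F|$ ads and values in $\{0,1\}$ that has the following properties.

(a) If $k$ members of $\mathcal F$ cover $U$, then $\mathrm{OPT}(\epsilon,k)\ge1-\lambda k/N$.

(b) If $k'\le rk$ and every choice of at most $k'$ members covers at most $b|U|$ elements, then $\mathrm{OPT}(\epsilon',k')\le\rho(\lambda,\lambda',r,b)$.

*Proof:* Choose a term that attains the minimum in (4). Let $w=0$ if it is the first, $w=\kappa/(\kappa+1-b)$ if it is the second, and $w=1$ if it is the third.

Each $u\in U$ is a mainstream context of weight $w/|U|$. Each $i\in[N]$ is a niche context of weight $(1-w)/(\lambda k)$. The ads are the pairs $(F,i)\in\mathcal F\times[N]$. Ad $(F,i)$ has value $1$ in the contexts $u\in F$ and in context $i$, and value $0$ elsewhere. Let $S_c$ be the set of ads of value $1$ in context $c$.

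(a) Let $F_1,\dots,F_k$ cover $U$. Draw distinct $i_1,\dots,i_k\in[N]$ uniformly, and let $q$ be the distribution of $\{(F_1,i_1),\dots,(F_k,i_k)\}$. Then $q\langle S_u\rangle=1$ and $q\langle S_i\rangle=k/N$. Lemma 3.3(b) with $\theta=k/N$ gives revenue

$$w+\frac{(1-w)N}{\lambda k}\,\phi_\lambda(k/N)=w+\frac{(1-w)N}{N+(\lambda-1)k}\ge1-\frac{\lambda k}N.$$

(b) Apply Lemma 3.3(a) to an $(\epsilon',k')$-scheme $M'$ to obtain $q'$ and $\theta'$. Put $s'=1/(1+(\lambda'-1)\theta')\le1$. The average of $q'\langle S_u\rangle$ over $u\in U$ is at most $b$, and $\sum_iq'\langle S_i\rangle\le k'$. We use Jensen's inequality for the mainstream contexts and $g_{\lambda',\theta'}(x)\le\lambda's'x$ for the niche contexts. This gives

$$\mathsf{Rev}(M')\le w\min\{\lambda's'b,\ 1-s'(1-b)\}+(1-w)\kappa s'.$$

It remains to evaluate this bound for the three choices of $w$.

- If $w=0$, it is at most $\kappa$.
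- If $w=\kappa/(\kappa+1-b)$, then $w(1-b)=(1-w)\kappa$. Taking the second term of the minimum shows that the bound is at most $w$.
- If $w=1$, the first term of the minimum increases with $s'$ and the second does not increase. Both equal $\phi_{\lambda'}(b)$ at $s'=1/(1+(\lambda'-1)b)$. So the bound is at most $\phi_{\lambda'}(b)$. ∎

### C. The Exchange Rate

*Theorem 4.4:* Let $\epsilon,\epsilon'\ge0$, let $k,k'$ be positive integers, and let $R$ be the right side of (1). On every instance, for every $(\epsilon,k)$-scheme $M$ there is an $(\epsilon',k')$-scheme $M'$ such that

$$\Pr_{A\sim M'_c}[v(c,A)\ge\tau]\ \ge\ R\Pr_{A\sim M_c}[v(c,A)\ge\tau]\qquad\text{for all }c\text{ and all }\tau>0.$$

Moreover, (1) holds, with the infimum taken over instances of positive revenue.

*Proof:* Let $r=k'/k$ and $b=\min\{r,1\}$. The third term in (4) is then redundant. For $r\ge1$, it and the second term both equal $1$. For $r<1$, it is $\lambda'r/(\lambda'r+1-r)$, which is at least the second term because $\kappa\le\lambda'r$. Hence

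$$\rho(\lambda,\lambda',r,b)=\frac{\kappa}{\max\{1,\ \kappa+(1-r)_+\}}=R.$$

Take $q,\theta$ from Lemma 3.3(a), $q'$ from Lemma 4.2, and $\theta'$ from Lemma 4.1. Build $M'$ from $q'$ and $\theta'$ by Lemma 3.3(b). Every level set $S$ of $c$ satisfies

$$M'_c\langle S\rangle\ge g_{\lambda',\theta'}\big(h_{r,b}(q\langle S\rangle)\big)\ge R\,g_{\lambda,\theta}(q\langle S\rangle)\ge R\,M_c\langle S\rangle.$$

This is the first claim. By (2), it implies that the infimum in (1) is at least $R$.

For the reverse inequality, apply Lemma 4.3 to the $k$ singletons of $U=[k]$. The hypotheses of (a) and (b) both hold. Now let $N\to\infty$. ∎

*Corollary 4.5:* The inequality $\mathrm{OPT}(\epsilon',k')\ge\mathrm{OPT}(\epsilon,k)$ holds on every instance if and only if $k'\ge k$ and $e^{\epsilon'}k'\ge e^{\epsilon}k$. If $e^{\epsilon}k$ is an integer, then on every instance

$$\frac{\mathrm{OPT}(0,e^{\epsilon}k)}{2-e^{-\epsilon}}\le\mathrm{OPT}(\epsilon,k)\le\mathrm{OPT}(0,e^{\epsilon}k).$$

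*Proof:* The two conditions say exactly that $R=1$. For the displayed bounds, apply (1) in both directions. ∎

A scheme with $\epsilon=0$ ignores the context, so its optimum is attained by one fixed list. Thus, up to rounding and a factor of two, the three-way trade-off on any instance is described by a single curve: the revenue of client-only personalization at list length $e^{\epsilon}k$.

## V. Optimization Algorithms

We now ask for a good scheme in polynomial time. The input consists of an instance with explicit rational data and the list length. We begin with hardness, for which we use the following form of Feige's theorem [5].

*Fact 5.1 ([4, Proposition 3.2]):* For every $L>1$ and $0<\zeta<1/e$, given a set system $(U,\mathcal F)$ and an integer $k$, it is NP-hard to distinguish between the following cases.

1. Some $k$ members of $\mathcal F$ cover $U$.
2. For every $\beta\le L$, any $\beta k$ members cover at most $(1-e^{-\beta}+\zeta)|U|$ elements.

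*Proposition 5.2:* Fix $\epsilon,\epsilon'\ge0$ and $r,\eta>0$, and let $\rho^*=\rho(\lambda,\lambda',r,1-e^{-r})$. Unless $P=NP$, no polynomial-time algorithm, given an instance and $k$, always outputs an explicit $(\epsilon',\lceil rk\rceil)$-scheme with revenue at least $(\rho^*+\eta)\,\mathrm{OPT}(\epsilon,k)$. This holds even for values in $\{0,1\}$.

*Proof:* By continuity there are rationals $\tilde\lambda\in[1,\lambda]$, $\tilde\lambda'\ge\lambda'$, $\tilde r>r$ and $\tilde b\in(1-e^{-\tilde r},1)$ such that

$$\tilde\rho:=\rho(\tilde\lambda,\tilde\lambda',\tilde r,\tilde b)\le\rho^*+\eta/2.$$

Choose a rational $\zeta\in(0,1/e)$ with

$$r+\zeta\le\tilde r,\qquad1-e^{-\tilde r}+\zeta\le\tilde b,\qquad(\rho^*+\eta)(1-\zeta)>\tilde\rho.$$

Take an input of Fact 5.1 with $L=\tilde r+1$. If $k<1/\zeta$, decide it by exhaustive search. Otherwise $\lceil rk\rceil\le\tilde rk$. Build the instance of Lemma 4.3 with parameters $\tilde\lambda,\tilde\lambda',\tilde r,\tilde b$ and $N=\lceil\tilde\lambda k/\zeta\rceil$, and run the supposed algorithm on it.

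In case 1, $\mathrm{OPT}(\epsilon,k)\ge\mathrm{OPT}(\ln\tilde\lambda,k)\ge1-\zeta$, so the output earns more than $\tilde\rho$. In case 2, the output is a $(\ln\tilde\lambda',\lceil rk\rceil)$-scheme, so it earns at most $\tilde\rho$. Computing its revenue distinguishes the two cases. ∎

The total weight in this reduction is bounded by a constant, so the revenue can also be estimated by sampling. Hence the bound extends to schemes given by polynomial-time samplers, unless $NP\subseteq BPP$.

### A. Approximation Algorithm

Our algorithm outputs a *table scheme*. It consists of $T$ lists, called rows, and an integer $j\in[T]$. The client ranks the rows by their value in her context, breaking ties by row number. She requests each of her top $j$ rows with probability $\lambda'/(T+(\lambda'-1)j)$ and each other row with probability $1/(T+(\lambda'-1)j)$.

The request is $\epsilon'$-private for every table and takes $\lceil\log_2T\rceil$ bits. The reporting rule takes $T$ bits per context. If $X_d$ rows meet $S_d$, then by (2) the revenue is

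$$\sum_d\omega_d\,g_{\lambda',j/T}(X_d/T).\tag{5}$$

To fill the table we solve the following linear program in the variables $s,y_a,u_d,x_d$:

$$\begin{aligned}
\text{maximize}\quad&\sum_d\omega_dx_d\\
\text{subject to}\quad&1/\lambda\le s\le1,\qquad y\ge0,\qquad\sum_ay_a=ks,\\
&0\le u_d\le s,\qquad u_d\le\sum_{a\in S_d}y_a&&\text{for all }d,\\
&x_d\le\lambda u_d,\qquad x_d\le1-s+u_d&&\text{for all }d.
\end{aligned}\tag{6}$$

**Algorithm 1** Computing a table scheme.

$\mathsf{Table}(\text{instance},\lambda,k,\lambda',k',\eta)$

1) Solve (6). Set $\nu(a)=y_a/(ks)$ and $T=\lceil3\lambda'/\eta^2\rceil$.
2) For each $j\in[T]$, consider a $T\times k'$ table whose entries are independent samples from $\nu$. Fix the entries one at a time, each time maximizing the conditional expectation of (5).
3) Return the best of the $T$ resulting schemes.

We analyze the relaxation, a single random row, and the finite table in turn.

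*Lemma 5.3:* The value of (6) is at least $\mathrm{OPT}(\epsilon,k)$.

*Proof:* Apply Lemma 3.3(a) to an optimal scheme. Set

$$s=\frac1{1+(\lambda-1)\theta},\qquad y_a=s\,q\langle\{a\}\rangle,\qquad u_d=s\,q\langle S_d\rangle,\qquad x_d=g_{\lambda,\theta}(q\langle S_d\rangle).$$

Then $\sum_ay_a\le ks$, and we increase some $y_a$ until equality holds. The union bound gives $u_d\le\sum_{a\in S_d}y_a$, and (3) gives the constraints on $x_d$. By (2), the objective is at least $\mathrm{OPT}(\epsilon,k)$. ∎

*Lemma 5.4:* Let $r>0$ and $b=1-e^{-r}$. Then $1-e^{-rz}\ge h_{r,b}(z)$ for all $z\in[0,1]$.

*Proof:* Both sides vanish at $z=0$. For $t>0$, the function $\psi(t)=1/(1-e^{-t})-1/t$ satisfies

$$\psi'(t)=\frac1{t^2}-\frac1{4\sinh^2(t/2)}\ge0.$$

For $z>0$ we thus have $\psi(rz)\le\psi(r)$. This reads

$$\frac1{1-e^{-rz}}\le\frac1{rz}+\frac1b-\frac1r=\frac1{h_{r,b}(z)}.\qquad∎$$

*Lemma 5.5:* Let $0<\eta<1$, $T\ge3\lambda'/\eta^2$ and $\theta'\in(0,1]$. There is a $j\in[T]$ such that, for every $p\in[0,1]$ and $X\sim\mathrm{Bin}(T,p)$,

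$$\mathrm E[g_{\lambda',j/T}(X/T)]\ge(1-\eta)\,g_{\lambda',\theta'}(p).$$

*Proof:* Let $D=1/(2\eta)$ and $j=\min\{T,\lceil\theta'T+D\rceil\}$. Put $\bar p=\min\{p,\theta'\}$ and let $Y\sim\mathrm{Bin}(T,\bar p)$. Since $X$ stochastically dominates $Y$,

$$\mathrm E[\min\{X,j\}]\ge T\bar p-\mathrm E[(Y-j)_+].$$

If $j=T$, the last term is zero. Otherwise $j\ge T\bar p+D$. The inequality $(t-D)_+\le t^2/(4D)$, applied to $t=Y-T\bar p$, then bounds that term by $\mathrm{Var}(Y)/(4D)\le\eta T\bar p/2$. So the numerator of $g_{\lambda',j/T}(X/T)$ has expectation at least $(1-\eta/2)(p+(\lambda'-1)\bar p)$.

The denominator exceeds $1+(\lambda'-1)\theta'$ by at most $\lambda'(D+1)/T\le\eta/2$. It is therefore at most $(1+\eta/2)(1+(\lambda'-1)\theta')$. Finally, $(1-\eta/2)/(1+\eta/2)\ge1-\eta$. ∎

*Theorem 5.6:* Let $\lambda,\lambda'\ge1$ and $\eta\in(0,1)$ be rational, and let $k'\ge rk$ with $r>0$. Algorithm 1 deterministically outputs an $(\epsilon',k')$-scheme with revenue at least

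$$(1-\eta)\,\rho(\lambda,\lambda',r,1-e^{-r})\,\mathrm{OPT}(\epsilon,k).$$

Its running time is polynomial in the input size, $k'$, $\lambda'$ and $1/\eta$. The client sends $\log_2(\lambda'/\eta^2)+O(1)$ bits.

*Proof:* Write $b=1-e^{-r}\le\min\{r,1\}$ and $\rho^*=\rho(\lambda,\lambda',r,b)$. For the optimal solution of (6), put $z_d=u_d/s\in[0,1]$. By Fact 3.2 there is a single $\theta\in(0,1]$ with $x_d\le g_{\lambda,\theta}(z_d)$ for all $d$.

Since $\nu(S_d)\ge z_d/k$, a random row meets $S_d$ with probability

$$p_d\ge1-(1-z_d/k)^{k'}\ge1-e^{-rz_d}\ge h_{r,b}(z_d),$$

where the last step is Lemma 5.4. Lemma 4.1 now gives a single $\theta'$ with $g_{\lambda',\theta'}(p_d)\ge\rho^*x_d$ for all $d$.

The rows are independent, so $X_d\sim\mathrm{Bin}(T,p_d)$. For the $j$ of Lemma 5.5, the expectation of (5) is at least

$$(1-\eta)\rho^*\sum_d\omega_dx_d\ge(1-\eta)\rho^*\,\mathrm{OPT}(\epsilon,k),$$

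by Lemma 5.3. Step 2 tries this $j$ and never decreases the conditional expectation.

After any entries have been fixed, each $X_d$ is still a sum of $T$ independent indicators. Their success probabilities are rationals of polynomial length. The distribution of $X_d$, and hence the conditional expectation of (5), can therefore be computed exactly by convolution. ∎

For fixed irrational $\lambda$ or $\lambda'$, we round $\lambda$ up and $\lambda'$ down to nearby rationals. The benchmark can only grow, the output remains $\epsilon'$-private, and $\rho$ changes arbitrarily little. Thus Proposition 5.2 and Theorem 5.6 match for all fixed $\epsilon,\epsilon'$ and $r$. Setting $\epsilon'=\epsilon$ and $r=1$ gives the threshold announced in the abstract.

*Corollary 5.7:* Fix $\epsilon\ge0$ and $\eta>0$, and let $k$ be part of the input. Put

$$\alpha(\epsilon)=\min\left\{\frac{(e-1)e^{\epsilon}}{(e-1)e^{\epsilon}+1},\ \frac e{e+1}\right\}.$$

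An $(\epsilon,k)$-scheme with revenue at least $(\alpha(\epsilon)-\eta)\,\mathrm{OPT}(\epsilon,k)$ can be computed in deterministic polynomial time. The factor $\alpha(\epsilon)+\eta$ cannot be guaranteed in polynomial time unless $P=NP$.

| $\epsilon$ | $0$ | $0.1$ | $0.25$ | $\ge\ln\frac e{e-1}\approx0.459$ |
|---|---|---|---|---|
| $\alpha(\epsilon)$ | $0.632$ | $0.655$ | $0.688$ | $0.731$ |

### B. Extensions

**Removing Disclosure Efficiently.** Corollary 4.5 guarantees a good fixed list of $\lceil e^{\epsilon}k\rceil$ ads. Combining it with the greedy guarantee of [8] certifies only a fraction $1-1/e$ of $\mathrm{OPT}(\epsilon,k)$. Instead, apply Theorem 5.6 with $\epsilon'=0$ and $r=e^{\epsilon}$, and keep the best row. For fixed $\epsilon$, this finds in polynomial time a list of the same length whose guaranteed fraction is arbitrarily close to

$$1-\exp(-e^{\epsilon}).$$

This is above $93\%$ for $\epsilon=1$ and above $99.9\%$ for $\epsilon=2$. By Proposition 5.2, it is optimal unless $P=NP$.

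**Several Ad Slots.** The lossless exchange extends to every nonnegative value $v(c,A)$ that is monotone in $A$, provided that $r=k'/k$ is an integer and $e^{\epsilon'}k'\ge e^{\epsilon}k$. An example is the total value of the three best ads in the list. The proof of Lemma 3.3 applies unchanged to the events $\{A:v(c,A)\ge\tau\}$. A union of $r$ lists lies in such an event whenever one of the lists does, which is all that Lemma 4.2 needs for integer $r$. We do not claim the approximation guarantee for these more general values.

## VI. Conclusion

Under pure local privacy, the two resources of hybrid ad delivery have an exact exchange rate. Lowering $\epsilon$ by $\Delta$ costs a factor $e^{\Delta}$ in list length, up to rounding, and no smaller factor works on every instance. One function, given in (4), describes both the worst-case loss between two parameter settings and the best guarantee available in polynomial time. The two cases differ only in the value of $b$.

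Our results concern a single request with known statistics. It remains open what the exchange rate is when one privacy budget must cover a sequence of changing contexts, and what the approximation threshold is when several ads are displayed.
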